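# Wait-Free Dual Decomposition: The Optimal Number of Corrections per Link Under Arbitrary Asynchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents with possibly non-differentiable convex costs and compact convex local constraints who must agree on variables shared along $m$ links. Links are activated in an arbitrary order, there are no clocks, and any link may fall silent. For feasible problems we give a dual decomposition algorithm in which no link changes its multiplier more than $O(\delta^{-1}\varepsilon^{-2}\log 2m)$ times. Here $\varepsilon$ is the tolerated disagreement and $\delta$ is the tolerated excess cost, relative to known bounds on the shared variables and on the cost of agreement. The algorithm stops with these accuracies, where the constraints of failed links are replaced by their last prices. For small $\varepsilon$, $\varepsilon\le\delta\le1$ and $m\ge\varepsilon^{-16}$, the bound is optimal up to a constant factor among all deterministic protocols that terminate correctly when some links are never activated. The lower bound allows unlimited computation and message size, and it uses linear programs with one scalar per link. In this range, wait-free optimization with $\delta=\varepsilon$ needs $\Theta(\varepsilon^{-3}\log m)$ corrections on the busiest link in the worst case, and wait-free feasibility needs $\Theta(\varepsilon^{-2}\log m)$. The same orders hold for the number of messages under unbounded delays.

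## I. INTRODUCTION

Dual decomposition coordinates a network through prices. Each agent solves a local problem, and each link adjusts its price according to the disagreement between its endpoints. Convergence rates for asynchronous versions usually rest on a model of the schedule, such as independent random activations [3], [4] or bounded delays [2]. Lin, Shames and Nešić [1] study non-differentiable duals, uncoordinated local stepsizes and general schedules. They leave rates under weak communication assumptions as a problem for future work.

We study this problem with no assumption on the schedule. No bound in terms of elapsed time is then possible, but one can still count how often each link has to act. An agent cannot tell a slow link from a failed one, so we require the working links to finish without waiting for the others. Following the terminology of distributed computing [5], we call such methods *wait-free*.

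*a) The Main Contributions:* First, we give a dual algorithm for feasible convex problems with compact local sets. Each link uses its stepsize also as a regularization weight and *increases* it by a fixed factor at every correction. For normalized problems, each link makes $O(\delta^{-1}\varepsilon^{-2}\log 2m)$ corrections on every schedule, including history-dependent schedules and simultaneous activations. The bound does not involve the topology, the degrees or the size of the multipliers. No constraint qualification is needed.

Second, we prove matching worst-case lower bounds for deterministic wait-free protocols, for small $\varepsilon$, $\varepsilon\le\delta\le1$ and $m\ge\varepsilon^{-16}$. They determine, up to constant factors, the load of the busiest link, the total load, and the load of the busiest link for feasibility problems. In particular, optimization with $\delta=\varepsilon$ is harder than feasibility by a factor of order $1/\varepsilon$.

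Lastly, we transfer the per-link bounds to message passing with unbounded delays, where every message is counted. We also show by a three-agent example that the unmodified dual supergradient iteration can converge to a non-optimal point under round robin updates.

*b) Comparison to the Literature:* In synchronous networks, non-smooth problems can be solved in $O(1/\varepsilon)$ rounds, and this order is optimal in the standard oracle models [6]–[8]. The same order is known for independent activations [4] and for prescribed link-dependent periods [9]. Heterogeneous delay bounds are treated for smooth strongly convex costs in [10]. These results either wait for every link or restrict the schedule. Our lower bounds show that their dependence on $\varepsilon$ cannot be kept when both options are removed. Dual ascent under deterministic schedules is known to converge for classes of strictly or strongly convex problems [11], [12]. We are not aware of earlier tight complexity bounds for wait-free convex optimization.

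Several ingredients come from earlier work. Regularizing the local problems is standard [13]. Counting ascent steps of a smoothed dual gives an $\varepsilon^{-3}$ bound for optimal transport in [14], where the exponent was later improved; see [16]. That argument controls only the total number of steps. Our control of each link uses the idea of multiplicative weights [17], and it is related to the reweighted quadratics of area convexity [15], [16]. Locally adapted penalties appear in [18]. The lower bounds combine a resisting adversary [19], constraints revealed one at a time as in [20], Kashin's subspaces [21], and the freezing of large coordinates used in discrepancy theory [22].

## II. NOTATION AND BASIC DEFINITIONS

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $|\cdot|_\infty$ is the maximum norm. For a finite set, $|\cdot|$ is its cardinality. On $\mathbb R^n$ we also use $\langle v,w\rangle_n:=\langle v,w\rangle/n$ and $|v|_n:=|v|/\sqrt n$. A superscript $+$ denotes the value after one step.

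For $b>0$, the shrinkage map is $\mathcal S_b(w):=\max\{0,1-b/|w|\}\,w$, with $\mathcal S_b(0):=0$. If $\mu=\mathcal S_b(w)$, then

$$w=\mu+bs\quad\text{for some } s \text{ with } |s|\le1 \text{ and } \langle s,\mu\rangle=|\mu|. \tag{1}$$

## III. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $m\ge1$ links. We write each link as $e=(i,j)$ with $i<j$. As in [1], the problem is

$$\min_{x\in\mathcal X}\ F(x):=\sum_{i\in\mathcal V}F_i(x_i)\quad\text{s.t.}\quad r_e(x):=E_{ij}x_i-E_{ji}x_j=0,\ \ e=(i,j)\in\mathcal E, \tag{2}$$

where $\mathcal X=\prod_i\mathcal X_i$. Agent $i$ knows $F_i$, $\mathcal X_i$ and its own matrices $E_{ij}$.

**Assumption 1.** The following hold for problem (2).

(i) Each $\mathcal X_i$ is compact and convex, and $F_i$ is convex and continuous on it.

(ii) The problem is feasible.

(iii) $|E_{ij}x_i|\le1$ for every $x_i\in\mathcal X_i$ and every neighbor $j$ of $i$. ∎

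The Lagrangian and the dual function are

$$L(x,\lambda):=F(x)+\sum_e\langle\lambda_e,r_e(x)\rangle,\qquad Q(\lambda):=\min_{x\in\mathcal X}L(x,\lambda).$$

Let $F^*$ be the optimal value of (2), so that $Q\le F^*$. The *cost of agreement* is $B:=F^*-Q(0)$. We call the problem *normalized* if Assumption 1 holds and $B\le1$.

**Remark 1.** Item (iii) is obtained by dividing each constraint by a bound on its shared variable. Likewise, $B\le1$ is obtained by dividing the costs by a bound on $B$. Unlike [1], we assume compactness. We do not assume strict feasibility, radial unboundedness of $Q$ or boundedness of the iterates. ∎

We now define the methods to which the lower bounds apply. A *protocol* gives each agent a state from an arbitrary set, and this state determines an output $x_i\in\mathcal X_i$. The initial state of agent $i$ is a function of $\mathcal G$, of $i$ and of the agent's own data. A *schedule* is a sequence of link activations. Each activation applies a fixed map, which may depend on the link, to the pair of endpoint states. It is a *correction* if it changes either state. A link is *live* if it is activated infinitely often.

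**Definition 1.** A schedule is *admissible* if each link is either live or never activated. A protocol is *$(\varepsilon,\delta)$-wait-free* on $\mathcal G$ if, for every normalized problem on $\mathcal G$ and every admissible schedule, only finitely many corrections occur and the final output satisfies

$$|r_e(x)|\le\varepsilon\ \text{ for every live } e,\qquad F(x)\le F^*+\delta. \tag{3}$$

**Remark 2.** This is a weak requirement, since it concerns only links that fail from the start. The model is also generous: one correction may transfer everything that an agent knows. Both features strengthen the lower bounds. Our algorithm exchanges only the shared variables, and it also handles links that fail later. ∎

## IV. THE WAIT-FREE DUAL ALGORITHM AND ITS OPTIMALITY

Each link holds a multiplier $\lambda_e$, a stepsize $\alpha_e>0$ and a tolerance $\varepsilon_e\in(0,1]$. The parameter $\delta\in(0,1]$ is common. For $e=(i,j)$ define

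$$R_e(x):=|E_{ij}x_i|^2+|E_{ji}x_j|^2,\qquad L_\alpha(x,\lambda):=L(x,\lambda)+\sum_e\alpha_eR_e(x).$$

The function $L_\alpha$ is a sum of one term per agent. Each term involves only the variables of that agent's links.

**Algorithm 1: Dual Decomposition with Increasing Stepsizes**

1. **Initialization.** Set $\lambda_e\leftarrow0$ and $\alpha_e\leftarrow\alpha_e^0>0$ for every link.
2. **Primal update.** Each agent minimizes its term of $L_\alpha(\cdot,\lambda)$ over $\mathcal X_i$. It keeps its previous minimizer if that term has not changed.
3. **Dual update.** An arbitrary set of links is activated. Each of them measures $r_e(x)+\xi_e$, where $\xi_e$ is an error, and computes
$$\mu_e=\mathcal S_{\alpha_e\varepsilon_e/2}\big(\lambda_e+\alpha_e(r_e(x)+\xi_e)\big).$$
If $|\mu_e-\lambda_e|>\alpha_e\varepsilon_e/4$, the link makes the correction
$$\lambda_e\leftarrow\mu_e,\qquad \alpha_e\leftarrow\big(1+\delta\varepsilon_e^2/512\big)\alpha_e.$$
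Otherwise it changes nothing.
4. Go to Step 2.

**Assumption 2.** Every measurement error satisfies $|\xi_e|\le\varepsilon_e/16$. ∎

The activated sets and the errors may depend on the whole history. Put

$$A_0:=\sum_e\alpha_e^0,\qquad \bar A:=\tfrac43A_0+\tfrac16\delta B.$$

**Theorem 1.** Let Assumptions 1 and 2 hold. For every schedule, the number $\gamma_e$ of corrections that link $e$ ever makes in Algorithm 1 satisfies

$$\gamma_e\le\frac{513}{\delta\varepsilon_e^2}\ln\frac{\bar A}{\alpha_e^0}. \tag{4}$$

Let $\mathcal D$ be the set of links that are not live. The final pair $(x,\lambda)$ satisfies $|r_e(x)|\le\varepsilon_e$ for all $e\notin\mathcal D$, and

$$F(x)+\sum_{e\in\mathcal D}\langle\lambda_e,r_e(x)\rangle\le Q(\lambda)+\tfrac94\bar A. \tag{5}$$

**Remark 3.** Consider the problem in which the constraints in $\mathcal D$ are replaced by their last prices. The left side of (5) is its cost at $x$, and $Q(\lambda)$ is a lower bound on its optimal value. The initial stepsizes need no coordination beyond having a small sum. Choosing them too small costs only a logarithm in (4). ∎

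**Corollary 1.** For normalized problems, take $\varepsilon_e=\varepsilon$ and $\alpha_e^0=\delta/(8m)$. Then Algorithm 1 is $(\varepsilon,\delta)$-wait-free, and on every schedule

$$\max_e\gamma_e\le\frac{513\ln(3m)}{\delta\varepsilon^2},\qquad\sum_e\gamma_e\le\frac{513\,m}{\delta\varepsilon^2}.$$

If $F=0$, one may take $\delta=1$. ∎

The second main result shows that all three bounds have the optimal order.

**Theorem 2.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\varepsilon\le\delta\le1$, and let $m\ge\varepsilon^{-16}$ be an integer. Each statement below holds on a suitable graph with at most $m$ links.

(i) Every $(\varepsilon,\delta)$-wait-free protocol has an execution in which one link makes at least $c\ln m/(\delta\varepsilon^2)$ corrections.

(ii) Every $(\varepsilon,\delta)$-wait-free protocol has an execution with at least $cm/(\delta\varepsilon^2)$ corrections in total.

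(iii) Every protocol that meets Definition 1 for problems with zero costs has an execution on such a problem in which one link makes at least $c\ln m/\varepsilon^2$ corrections.

In each case the problem is a normalized linear program, and every link shares one scalar. ∎

We prove the two theorems in turn. The intermediate lemmas are proved in the Appendix.

### A. The Upper Bound

Each correction raises a regularized dual value by an amount proportional to the link's stepsize. This gain is much larger than the regularization that the correction adds. The sum of the stepsizes therefore stays bounded, which limits how often any one of them can grow. Define $A:=\sum_e\alpha_e$ and

$$\Psi(\lambda,\alpha):=\min_{x\in\mathcal X}L_\alpha(x,\lambda),\qquad\Phi:=\Psi(\lambda,\alpha)-\tfrac12\sum_e\varepsilon_e|\lambda_e|.$$

Since $0\le R_e\le2$ on $\mathcal X$,

$$Q(\lambda)\le\Psi(\lambda,\alpha)\le Q(\lambda)+2A. \tag{6}$$

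**Lemma 1.** Under Assumptions 1 and 2, every step of Algorithm 1 satisfies $\Phi^+-\Phi\ge(8/\delta)(A^+-A)$. ∎

**Lemma 2.** Under Assumption 2, if link $e$ is activated and makes no correction, then $|r_e(x)|\le\varepsilon_e$ and $\langle\lambda_e,r_e(x)\rangle\ge-\alpha_e/4$. ∎

*Proof of Theorem 1:* By (6), initially $\Phi\ge Q(0)$, and at all times $\Phi\le F^*+2A$. Lemma 1 gives

$$\frac8\delta(A-A_0)\le B+2A_0+2(A-A_0).$$

Since $\delta\le1$, we obtain $A\le A_0+\frac\delta6(B+2A_0)\le\bar A$.

After $\gamma$ corrections of link $e$, we have $\alpha_e=(1+\sigma)^\gamma\alpha_e^0$ with $\sigma=\delta\varepsilon_e^2/512$. Also $1/\ln(1+\sigma)\le1+1/\sigma$. Hence

$$\gamma\le\frac{513}{\delta\varepsilon_e^2}\ln\frac{\alpha_e}{\alpha_e^0}, \tag{7}$$

and (4) follows from $\alpha_e\le\bar A$.

The state is therefore eventually constant, and Lemma 2 applies to every live link in the final state. This gives the bound on $r_e(x)$. It also shows that the left side of (5) is at most

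$$L(x,\lambda)+A/4\le\Psi(\lambda,\alpha)+A/4.$$

Now (5) follows from (6). ∎

*Proof of Corollary 1:* Here $A_0=\delta/8$ and $\bar A\le\delta/3$. A link that is never activated has $\lambda_e=0$. On an admissible schedule, (5) therefore gives

$$F(x)\le Q(\lambda)+\delta\le F^*+\delta. \tag{8}$$

The bound on each link follows from $\bar A/\alpha_e^0\le8m/3$. By concavity, $\sum_e\ln(\alpha_e/\alpha_e^0)\le m\ln(8/3)\le m$. Summing (7) gives the total bound. ∎

### B. The Lower Bounds

The adversary reveals constraints by starting to activate the links of agents that have not yet been heard. Within one phase it forces about $\varepsilon^{-2}$ orthogonal moves, each of which changes a constant fraction of the variables. It then raises the optimal cost by a relative amount of order $\delta$, which allows a new phase to begin. The logarithm arises because an isolated part of the network cannot know how many other parts share the cost tolerance.

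Let $c_0\in(0,1]$ be the constant of Lemma 5 in the Appendix. For integers $P,\ell\ge1$, set

$$a:=176\,\varepsilon/c_0,\qquad T:=\lfloor1/(32a^2)\rfloor,\qquad n:=8PT.$$

Take $\varepsilon_0$ small enough that $T\ge1$. Then $a\le1/2$, $\varepsilon\le1/8$, and $1/(64a^2)\le T\le\varepsilon^{-2}$. Let $V\subset\mathbb R^n$ be the subspace given by Lemma 5.

A *cell* consists of the following agents.

- There are $n$ *coordinate agents*, with variables $z_h\in[-1,1]$.
- There are $P$ *switch agents*, with variables $\theta_p\in[0,1]$.
- Each coordinate agent has $\ell$ *observers*. An observer has a variable in $[-1,1]$ and a single link, which equates this variable with $z_h$.
- There are $n$ *constraint agents*. Each holds a copy of $(z,\theta)$, restricted to a polytope in the box $[-1,1]^n\times[0,1]^P$. It has one scalar link to each coordinate agent and each switch agent.

Only switch agents will have non-zero costs. A cell has at most $2n^2+n\ell$ links.

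To *reveal* a constraint, we assign its intersection with the box to an unused constraint agent and declare that agent's links *open*. The observer links of a cell open with its first revelation. We then activate all open links cyclically until a whole cycle passes without a correction. Several constraints may be revealed together. The *current problem* is the one in which every unused constraint agent has the whole box.

**Lemma 3.** Suppose that the protocol meets Definition 1 for each current problem. Then every revelation ends after finitely many activations. At its end, no open link can make a correction, and (3) holds for the current problem with the open links as the live links. ∎

A cell passes through phases $p=1,\dots,P$. Phase 1 begins by revealing $z\in V$. Phase $p>1$ begins by revealing $\theta_{p-1}=1$. At the start of each phase, an auxiliary vector $y\in\mathbb R^n$ is set to zero. Let $\hat z\in V$ denote the $z$-part of the output of the agent that holds the constraint $z\in V$. Each phase continues with $T$ *moves* of the following form.

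1. Choose $v\in V$ with $|v|_\infty\le1$ and $|v|_n^2\ge1/4$. It must be orthogonal to all earlier directions in the cell, and $v_h=0$ must hold wherever $|y_h|>1/2$.
2. Replace $v$ by $-v$ if necessary, so that $\langle v,\hat z\rangle_n\le0$.
3. Set $y\leftarrow y+av$ and reveal the constraint
$$\langle v,z\rangle_n=a|v|_n^2(1-\theta_p). \tag{9}$$

A move is *effective* if the $p$th switch agent outputs $\theta_p\le1/2$ at its end.

**Lemma 4.** A direction $v$ as above always exists. Throughout phase $p$, the point

$$z=y,\qquad\theta_q=1\ \ (q<p),\qquad\theta_q=0\ \ (q\ge p) \tag{10}$$

lies in the box and satisfies all constraints revealed in the cell. Under the hypothesis of Lemma 3, every effective move causes a correction on at least a fraction $c_0^2/4$ of the cell's observer links. ∎

*Proof of Theorem 2:* We begin with (i) and (ii). Take $M\ge4$ disjoint cells. Let

$$b_p:=(1+8\delta)^{p-1}/M,$$

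and let $P$ be the largest integer with $b_P\le1/2$. Since $\delta\le\ln(1+8\delta)\le8\delta$,

$$\frac{\ln(M/2)}{8\delta}\le P\le1+\frac{\ln M}{\delta}. \tag{11}$$

Give the $p$th switch agent of each cell the cost $8\delta b_p\theta_p$. Then $Q(0)=0$. By (10), the optimal cost of a cell during phase $p$ is

$$B_p:=\sum_{q<p}8\delta b_q=b_p-1/M\le1/2.$$

A cell with no revelation has optimal cost zero. We may therefore run the phases in any one cell while leaving the others untouched. Every current problem in such a run is normalized, so Lemma 3 applies.

We claim that, for some cell, all $PT$ moves of this run are effective. Suppose not. Stop the run of each cell $u$ at the end of its first ineffective move, and let $p(u)$ be the phase of that move. Write $p=p(u)$. The switch agents then output $\theta_q\ge1-\varepsilon$ for $q<p$, and $\theta_p>1/2$. As $\varepsilon\le\delta$, the cost of the cell's output is at least

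$$(1-\varepsilon)B_p+4\delta b_p\ge B_p+3\delta b_p. \tag{12}$$

Each $b_{p(u)}$ lies in $[1/M,1/2]$. Adding cells one at a time gives a set $S$ with

$$\tfrac12\le\sum_{u\in S}b_{p(u)}\le1.$$

Execute the stopped runs of the cells in $S$ one after another, and leave the other cells untouched. Then activate the open links cyclically forever. The cells share no agent, so each reaches the same state as in its own run, and no further correction occurs.

This schedule is admissible. The problem is normalized because $F^*=\sum_{u\in S}B_{p(u)}\le1$. Untouched cells have non-negative cost, so (12) gives $F(x)\ge F^*+3\delta/2$. This contradicts (3) and proves the claim.

By Lemma 4, the observer links of some cell make, on average, at least

$$c_0^2PT/4 \tag{13}$$

corrections. For (i), take $M=\lfloor\sqrt m\rfloor$ and $\ell=1$. Then (11) and (13) give the stated bound. For (ii), take $M=4$ and $\ell=\lfloor m/(8n)\rfloor$. The size estimate at the end of the proof gives $8n\le m$, so the cell has $n\ell\ge m/16$ observer links. The bound again follows from (11) and (13).

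For (iii), let $P=\lfloor\frac12\log_8m\rfloor$, $M=8^P$ and $\ell=1$, and let all costs be zero. Write $\theta_{u,p}$ for the $p$th switch of cell $u$. Add $P$ further constraint agents, the $p$th of which is linked to the $p$th switch of every cell.

Let $S_1$ contain all cells. For $p=1,\dots,P$, begin phase $p$ in the cells of $S_p$ and reveal

$$\sum_{u\in S_p}\theta_{u,p}\le|S_p|/8. \tag{14}$$

Perform each of the $T$ moves simultaneously in all cells of $S_p$. Then let $S_{p+1}$ consist of the $|S_p|/8$ cells of $S_p$ with the most effective moves so far.

Every current problem is feasible. To see this, give each cell the point (10) of the last phase that it entered. Then $\theta_{u,q}=1$ only if $u\in S_{q+1}$, so all constraints (14) hold. Hence Lemma 3 applies.

After each move, the switch outputs in (14) sum to at most $(1/8+\varepsilon)|S_p|\le|S_p|/4$. The move is therefore effective in at least half of the cells of $S_p$. Each phase raises the average number of effective moves over $S_p$ by at least $T/2$, and passing to $S_{p+1}$ does not lower this average. The last remaining cell has at least $PT/2$ effective moves. By Lemma 4, one of its observer links makes at least $c_0^2PT/8$ corrections.

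It remains to count links. For small $\varepsilon_0$, all three cases have $P\le\varepsilon^{-1}\ln m$. Thus

$$n\le8\varepsilon^{-3}\ln m\le8m^{3/16}\ln m,$$

and $16n^2\le\sqrt m$ after reducing $\varepsilon_0$ if necessary. The graphs for (i) and (iii) have at most $4Mn^2\le m$ links. The graph for (ii) has at most $8n^2+4n\ell\le m$ links. ∎

**Remark 4.** Each of these executions can be continued by round robin over all links. Hence no link has to fail for the lower bounds to be reached. It is enough that the protocol must allow for failure. Theorem 2 makes no claim about protocols that may wait for every link, or about graphs of bounded degree. ∎

## V. ADDITIONAL RESULTS

### A. Unbounded Delays

Algorithm 1 compares current values, and a comparison without a correction is not counted. Neither feature is essential.

In the *message model*, each agent starts once and afterwards acts only when it receives a message. Its computations take arbitrary finite times. A live link delivers all messages in order, with arbitrary finite delays. The other links deliver nothing. A deterministic protocol is $(\varepsilon,\delta)$-wait-free in this model if, on every normalized problem, it always sends finitely many messages and its final output satisfies (3).

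**Proposition 1.** For $\varepsilon,\delta\in(0,1]$, there is an $(\varepsilon,\delta)$-wait-free protocol in the message model that sends $O(\delta^{-1}\varepsilon^{-2}\log2m)$ messages on each link. Each message is one vector of the dimension of the shared variable. Moreover, Theorem 2 holds in this model with messages in place of corrections. ∎

*Proof:* Replace each link $(i,j)$ by a path of three links through two *relays*. A relay has zero cost and a variable in the unit ball, which both of its links share. This preserves $F^*$, $B$ and Assumption 1. We run Algorithm 1 on the new graph with the parameters of Corollary 1 and tolerance $\varepsilon/3$. Each new link then makes at most $\Gamma:=4617\ln(9m)/(\delta\varepsilon^2)$ corrections.

Each agent simulates its adjacent relays and the outer links to them. It also stores a copy of the variables of each middle link. A relay is either locked or unlocked, and it becomes *marked* whenever it applies a correction on one of its two links. Initially all relays are unlocked and marked. An agent first applies rule (a) below to all its relays. After that, it applies the three rules whenever possible, updating the primal variables after each correction.

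(a) An unlocked relay that is marked, or has an unread message, sends its value to the other relay. It becomes locked and unmarked.

(b) A locked relay with an unread message reads the oldest one. It applies Step 3 to its copy of the middle link, using the two exchanged values, and becomes unlocked.

(c) The outer link of an unlocked relay is activated if this produces a correction.

The $k$th messages in the two directions form one *exchange*. Regard this exchange as an activation of the middle link at the moment when the first relay completes it by rule (b). Both relays have been locked since they sent their values, so these values are current. The second relay takes part in no other activation until it applies the same update. Hence the computation is an execution of Algorithm 1.

Every exchange after the first is started by a marked relay. Each correction can account for at most one exchange. Thus an original link carries at most $2(1+3\Gamma)$ messages.

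When all activity has ended, the relays of a live link are unlocked. Indeed, if one were locked, either it or its partner would have an unread message, and (a) or (b) would apply. They are also unmarked. So the last exchange made no correction and used the final values, and rule (c) does not apply. We may append infinitely many activations of these three links without changing the state. If the original link is not live, its three links are never activated. Corollary 1 and the triangle inequality now give (3).

For the lower bounds, let a revelation deliver messages on the open links until none is pending. An unused constraint agent still influences nobody. An observer's output can change during a move only if it receives a message. The proofs of Lemmas 3 and 4 and of Theorem 2 therefore apply with messages in place of corrections. ∎

### B. Accuracy of the Cost and of the Multipliers

Theorem 2 assumes $\delta\ge\varepsilon$. Below this level, further accuracy in the cost requires only a logarithmic increase in corrections.

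**Corollary 2.** For $0<\eta\le\varepsilon\le1$, there is an $(\varepsilon,\eta)$-wait-free protocol with at most $4104\,\varepsilon^{-3}\ln(3m\varepsilon/\eta)$ corrections per link. ∎

*Proof:* Run Algorithm 1 with $\varepsilon_e=\delta=\varepsilon/2$ and $\alpha_e^0=\eta/(3m)$. Then $\bar A\le\varepsilon$, and (4) gives the count. Let $x_i^0$ minimize $F_i$ over $\mathcal X_i$, and output

$$\tilde x=(1-\varepsilon/4)x+(\varepsilon/4)x^0.$$

Since $|r_e(x^0)|\le2$, every live link has $|r_e(\tilde x)|\le\varepsilon$. By (5) and convexity,

$$F(\tilde x)\le\Big(1-\frac\varepsilon4\Big)\Big(F^*+\eta+\frac{3\varepsilon B}{16}\Big)+\frac\varepsilon4(F^*-B)\le F^*+\eta.\qquad∎$$

**Corollary 3.** In the setting of Corollary 1, suppose that every link is live and that $Q$ has a maximizer $\lambda^*$. Then the final multiplier satisfies

$$Q(\lambda^*)-Q(\lambda)\le\delta+\varepsilon\sum_e|\lambda_e^*|.$$

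*Proof:* We have $Q(\lambda^*)\le L(x,\lambda^*)\le F(x)+\varepsilon\sum_e|\lambda_e^*|$. Apply (8). ∎

If $Q$ is radially unbounded, its superlevel sets shrink to the dual solution set. The distance from the final multiplier to that set then tends to zero with $\varepsilon$ and $\delta$, uniformly over all schedules in which every link is live.

## VI. AN EXAMPLE

This example shows why we do not use the plain supergradient iteration. Take three agents on a path, with $\mathcal X_i=[-1,1]$, constraints $x_1=x_2$ and $x_2=x_3$, and

$$F_1=\tfrac12x_1^2,\qquad F_2=\tfrac12x_2,\qquad F_3=\tfrac12x_3^2-\tfrac12x_3.$$

Put $w_1=\lambda_{(1,2)}$ and $w_2=\lambda_{(2,3)}+\frac12$. For $w\in[-1,1]^2$ with $w_1\ne w_2$, the Lagrangian has the unique minimizer

$$x_1=-w_1,\qquad x_2=\operatorname{sign}(w_1-w_2),\qquad x_3=w_2.$$

On this square, $Q=-\frac12|w|^2-|w_1-w_2|$. Hence $w=0$ is the unique dual solution.

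Run the error-free iteration $\lambda_e^+=\lambda_e+\alpha_er_e(x)$ from $\lambda=0$. In round $k=0,1,\dots$, update link $(1,2)$ with stepsize $2/(2k+3)$, and then link $(2,3)$ with stepsize $2/(2k+4)$. Both stepsizes follow the local rule $\alpha^+=\alpha/(1+\alpha)$. We claim that round $k$ starts with

$$1-w_1=\frac1{2k+1},\qquad1-w_2=\frac1{2k+2}.$$

This holds for $k=0$. Since $w_1<w_2$, the first link sees the residual $1-w_1$, and its update gives $1-w_1=1/(2k+3)$. Now $w_2<w_1$, so the second link sees $1-w_2$, and its update gives $1-w_2=1/(2k+4)$. This proves the claim.

Thus $w\to(1,1)$, and the dual error tends to $1$. Assumptions 1–5 of [1] hold here, so Theorem 1 of [1] is not valid in the generality stated there. The gap is in the proof of its Proposition 3, which identifies the weak limit of a product of activations and subgradients with the product of their weak limits.

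The same problem is normalized, with $B=5/8$. By Corollary 3, Algorithm 1 stops with dual error at most $\delta+\varepsilon/2$ whenever both links are live.

## VII. CONCLUSION AND FUTURE WORK

We have determined, up to constant factors, the worst-case number of corrections per link in deterministic wait-free convex optimization and feasibility. The characterization holds for normalized problems with small $\varepsilon\le\delta\le1$ and $m\ge\varepsilon^{-16}$. The optimum is attained by dual decomposition with increasing local stepsizes, and it has the same order when messages are counted under unbounded delays. The algorithm works to a prescribed accuracy. It remains open whether one algorithm with short messages can achieve these bounds for all accuracies at once, and whether graphs of bounded degree permit smaller bounds.

## APPENDIX

### A. Background Lemma

**Lemma 5** (Kashin [21])**.** There is an absolute constant $c_0\in(0,1]$ such that, for every even $n$, some subspace $V\subset\mathbb R^n$ of dimension $n/2$ satisfies $\frac1n\sum_h|w_h|\ge c_0|w|_n$ for all $w\in V$. ∎

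For non-zero $w\in V$, let $\phi$ be the fraction of indices with $|w_h|\ge c_0|w|_n/2$. The Cauchy–Schwarz inequality gives $c_0|w|_n\le c_0|w|_n/2+\sqrt\phi\,|w|_n$. Hence

$$\phi\ge c_0^2/4. \tag{15}$$

### B. Proof of Lemma 1

Let $x$ minimize $L_\alpha(\cdot,\lambda)$ over $\mathcal X$, and let $x'\in\mathcal X$. For $t\in(0,1)$, convexity of $F$ and the quadratic form of $R_e$ give

$$L_\alpha(x,\lambda)\le(1-t)L_\alpha(x,\lambda)+tL_\alpha(x',\lambda)-t(1-t)\sum_e\alpha_eR_e(x'-x).$$

Rearrange, divide by $t$ and let $t\to0$. Since $R_e(x'-x)\ge\frac12|r_e(x')-r_e(x)|^2$, we obtain

$$L_\alpha(x',\lambda)\ge\Psi(\lambda,\alpha)+\sum_e\frac{\alpha_e}2|r_e(x')-r_e(x)|^2.$$

Put $d=\lambda^+-\lambda$. Add $\sum_e\langle d_e,r_e(x')\rangle$ to both sides, complete the squares and minimize over $x'$. As $\Psi$ is non-decreasing in $\alpha$,

$$\Psi(\lambda^+,\alpha^+)\ge\Psi(\lambda,\alpha)+\sum_e\Big(\langle d_e,r_e(x)\rangle-\frac{|d_e|^2}{2\alpha_e}\Big). \tag{16}$$

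For any activated link, (1) gives

$$r_e(x)=\frac{\mu_e-\lambda_e}{\alpha_e}+\frac{\varepsilon_e}2s_e-\xi_e,\qquad|s_e|\le1,\quad\langle s_e,\mu_e\rangle=|\mu_e|. \tag{17}$$

If the link makes a correction, then $d_e=\mu_e-\lambda_e$ and $\langle s_e,d_e\rangle\ge|\mu_e|-|\lambda_e|$. By (16) and (17), its contribution to $\Phi^+-\Phi$ is at least

$$\frac{|d_e|^2}{2\alpha_e}-\frac{\varepsilon_e|d_e|}{16}\ge\frac{\varepsilon_e|d_e|}{16}\ge\frac{\alpha_e\varepsilon_e^2}{64}=\frac8\delta(\alpha_e^+-\alpha_e).$$

Both inequalities use $|d_e|>\alpha_e\varepsilon_e/4$. All other links contribute zero. ∎

### C. Proof of Lemma 2

Here $|\mu_e-\lambda_e|\le\alpha_e\varepsilon_e/4$. From (17),

$$|r_e(x)|\le\big(\tfrac14+\tfrac12+\tfrac1{16}\big)\varepsilon_e\le\varepsilon_e,\qquad\langle\mu_e,r_e(x)\rangle\ge\big(\tfrac12-\tfrac14-\tfrac1{16}\big)\varepsilon_e|\mu_e|\ge0.$$

Therefore $\langle\lambda_e,r_e(x)\rangle\ge-|\mu_e-\lambda_e|\,|r_e(x)|\ge-\alpha_e/4$. ∎

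### D. Proof of Lemma 3

No link of an unused constraint agent has been activated. Its data have therefore affected no other agent. So the execution up to a revelation is also an execution on the new current problem.

Continue it by activating the open links cyclically forever. This schedule is admissible, so only finitely many corrections occur, and some cycle contains none. Transitions depend only on the states, so nothing changes after that cycle. The state reached is therefore final, and it satisfies (3). ∎

### E. Proof of Lemma 4

The directions are orthogonal, so $|y|_n^2\le a^2T\le1/32$. Hence at most $n/8$ indices have $|y_h|>1/2$. There are at most $PT=n/8$ earlier directions. The linear conditions on $v$ thus define a subspace $W\subset V$ of dimension at least $n/4$.

A vertex of $W\cap[-1,1]^n$ has at least $\dim W$ coordinates equal to $\pm1$. Otherwise some non-zero vector of $W$ would vanish on all such coordinates, and the vertex could be moved along it in both directions. Any vertex is therefore a valid choice of $v$.

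A coordinate of $y$ changes only while $|y_h|\le1/2$, and then by at most $a\le1/2$. So $y\in V\cap[-1,1]^n$. For a direction $v$ of the current phase, $\langle v,y\rangle_n=a|v|_n^2$. For a direction of an earlier phase, $\langle v,y\rangle_n=0$. The point (10) therefore satisfies every constraint (9), as well as the constraints that begin the phases.

Consider an effective move. Let $\hat z$ and $\hat z'$ be the values of $\hat z$ before and after it. Let $(\tilde z,\tilde\theta)$ be the output of the newly used constraint agent at its end. By Lemma 3,

$$\tilde\theta_p\le\tfrac12+\varepsilon\le\tfrac34,\qquad|\hat z'-\tilde z|_\infty\le2\varepsilon.$$

Then (9) gives $\langle v,\tilde z\rangle_n\ge a/16$. Since $\langle v,\hat z\rangle_n\le0$ and $|v|_\infty\le1$,

$$|\hat z'-\hat z|_n\ge\langle v,\hat z'-\hat z\rangle_n\ge a/16-2\varepsilon\ge9\varepsilon/c_0.$$

The vector $\hat z'-\hat z$ lies in $V$. By (15), at least a fraction $c_0^2/4$ of its coordinates have absolute value at least $9\varepsilon/2$.

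Each observer of coordinate $h$ is within $2\varepsilon$ of $\hat z_h$ before the move, and within $2\varepsilon$ of $\hat z'_h$ after it. The observers of the coordinates just found must therefore change their outputs. An observer has only one link, so that link makes a correction. ∎

## REFERENCES

[1] Y. Lin, I. Shames and D. Nešić, "Asynchronous distributed optimization via dual decomposition and block coordinate subgradient methods," arXiv:2102.07953, 2021.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] I. Notarnicola, R. Carli and G. Notarstefano, "Distributed partitioned big-data optimization via asynchronous dual decomposition," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] E. Wei and A. Ozdaglar, "On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers," *Proc. IEEE GlobalSIP*, 2013.

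[5] M. Herlihy, "Wait-free synchronization," *ACM Trans. Program. Lang. Syst.*, vol. 13, 1991.

[6] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961, 2017.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[8] D. Kovalev, E. Borodich, A. Gasnikov and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[9] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[10] M. Even, H. Hendrikx and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

[11] D. P. Bertsekas, P. A. Hosein and P. Tseng, "Relaxation methods for network flow problems with convex arc costs," *SIAM J. Control Optim.*, vol. 25, 1987.

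[12] C. H. J. Pang, "Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting," *SIAM J. Optim.*, vol. 29, 2019.

[13] I. Necoara and J. A. K. Suykens, "Application of a smoothing technique to decomposition in convex optimization," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[14] J. Altschuler, J. Weed and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *Proc. NeurIPS*, 2017.

[15] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *Proc. ACM STOC*, 2017.

[16] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627, 2023.

[17] S. Arora, E. Hazan and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory Comput.*, vol. 8, 2012.

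[18] Z. Xu, G. Taylor, H. Li, M. Figueiredo, X. Yuan and T. Goldstein, "Adaptive consensus ADMM for distributed optimization," arXiv:1706.02869, 2017.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, "Chasing nested convex bodies nearly optimally," *Proc. ACM-SIAM SODA*, 2020.

[21] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, vol. 11, 1977.

[22] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.
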